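# On the Number of Parallel Rounds Needed for Convex Min-Min Problems with a Low-Dimensional Block

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study convex min-min problems whose objective is $L$-smooth and $\mu$-strongly convex in a large block of variables and merely convex in a block of dimension $d$. The nested scheme for such problems evaluates $\widetilde O(d\sqrt\kappa)$ gradients one after another, where $\kappa=L/\mu$. We ask how many evaluations must be sequential when polynomially many can be made at once. It is shown that every randomized method needs $\widetilde\Omega(d^{1/3}\sqrt\kappa)$ rounds, and a method using $\widetilde O(d^{5/12}\sqrt\kappa+d^{9/2})$ rounds is constructed. For large $\kappa$, the complexity is therefore polynomially larger than the sum of the parallel complexities of the two blocks and polynomially smaller than their product.

## 1. Introduction

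When many gradients can be computed simultaneously, the cost of a first-order method is measured by its number of rounds of queries. The study of this measure goes back to Nemirovski [1]. Parallel queries do not help in high-dimensional smooth convex minimization [2, 3], but they do help in nonsmooth problems at moderate accuracy [4, 5]. Minimizing a general convex function of $d$ variables to high accuracy needs $\widetilde\Omega(\sqrt d)$ rounds [5], and a cutting-plane method uses $\widetilde O(d)$. Throughout, a tilde hides a fixed power of a logarithm.

The min-min problem
$$
\min_{x}\min_{y}F(x,y),\qquad x\in\mathbb R^d,\quad y\in\mathbb R^n,\quad d\ll n, \tag{1}
$$
combines these two cases. Here $F$ is jointly convex, and each function $F(x,\cdot)$ is $L$-smooth and $\mu$-strongly convex. Gladin, Alkousa and Gasnikov [6] apply Vaidya's method to $f(x)=\min_yF(x,y)$ and obtain each cut from the fast gradient method. This takes $\widetilde O(d\sqrt\kappa)$ sequential evaluations.

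Their scheme was extended to mixed oracles in [7]. Under smoothness and joint strong convexity in both blocks, the two costs were separated in [8]. For saddle-point problems with a small block, the factor $d\sqrt\kappa$ was recently reduced to $\sqrt{d\kappa}$ [9]. The last two results do not apply to (1): as $F=\|y-Ax\|^2$ shows, strong convexity in $y$ can disappear after minimization over $x$.

We ask how much of the work in (1) is inherently sequential. We know of no earlier treatment of this question, and two answers are plausible.

- The costs could *add*, giving at most $\widetilde O(d+\sqrt\kappa)$ rounds. This holds for unconstrained quadratic $F$, because the inner solution is affine in $x$ and $d+1$ simultaneous inner solves determine it.
- The costs could *multiply*. By [5], a black-box outer method that waits for an inner solve in each round then spends about $\sqrt{d\kappa}$ rounds or more.

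Both answers are wrong in general. Up to logarithms, the optimal number of rounds lies between
$$
d^{1/3}\sqrt\kappa\qquad\text{and}\qquad d^{5/12}\sqrt\kappa+d^{9/2},
$$
see Theorems 4 and 3. The upper bound comes from using the inner solutions themselves. Inner solutions at Gaussian points $x$ span a subspace that comes close to the unknown optimal $y$.

Several ingredients are borrowed. Reweighting Gaussian samples is a standard device in parallel optimization [5, 10]. Our Gaussians solve a variational approximation problem [11], and the stretching argument in Statement 1 imitates the analysis of the inscribed ellipsoid method [12]. The auxiliary solver uses linear coupling [13] and, like [8], a proximal step in one block. The hard instance combines Nesterov's quadratic chain [14], hidden random directions [1, 3, 5], and the scale-free penalty of the square-root lasso [15].

Section 2 lists the known results that we use. Section 3 describes the model, the method and the lower bound. All proofs are given in the Appendix.

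## 2. Algorithms and inequalities used

### 2.1. Fast gradient method

**Theorem 1** ([14]; see also [6]). *Let $h$ be $L$-smooth and $\mu$-strongly convex on a closed convex set, with minimizer $y_*$. Started at $y^0$, the fast gradient method finds an $\varepsilon$-solution with $O\big(\sqrt{L/\mu}\,\ln(2+L\|y^0-y_*\|^2/\varepsilon)\big)$ gradient evaluations.*

### 2.2. Center of gravity method

This method cuts a measure through its barycenter. Its progress is governed by Grünbaum's inequality.

**Theorem 2** ([16]). *For a log-concave probability density, each side of a hyperplane through the barycenter has measure at least $1/e$.*

We also use two probabilistic bounds. If $\zeta$ is a standard Gaussian vector, then for any vectors $a_1,\dots,a_j,b$,
$$
\Pr\{|\langle a_i,\zeta-b\rangle|\le 2\|a_i\|\ \text{ for all } i\le j\}\ \ge\ e^{-\|b\|^2/2}\,0.95^{\,j}. \tag{2}
$$
For $b=0$ this follows from Šidák's inequality [17]. The general case follows by symmetrizing the shifted density and using $\cosh\ge1$.

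If $u$ is uniform on the unit sphere of $\mathbb R^k$, then [18]
$$
\Pr\{|\langle u,a\rangle|>\alpha\|a\|\}\le 2e^{-k\alpha^2/2}. \tag{3}
$$

## 3. Problem statement and results

Write $z=(x,y)$. We consider (1) over $\mathbb R^d\times Q_y$, where $Q_y\ni0$ is a known closed convex set. A constraint on $x$ can be included through an exact penalty, since no smoothness in $x$ is assumed.

The function $F:\mathbb R^{d+n}\to\mathbb R$ is convex, and every $F(x,\cdot)$ is $L$-smooth and $\mu$-strongly convex on $Q_y$. There is a minimizer $z_*=(x_*,y_*)$ with value $F_*$, and
$$
\|z_*\|\le R,\qquad |F(z)-F(0)|\le M(1+\|z\|^2/R^2)\quad\text{for all }z.
$$
The parameters $L,\mu,R,M$ are known.

In one *round*, a method submits up to $q$ points and receives the value and a subgradient of $F$ at each. All other computation is free. The goal is a feasible point with $F\le F_*+\varepsilon$. Put
$$
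\Theta=2+d+\kappa+\frac{M+\mu R^2}{\min\{\varepsilon,\mu R^2\}},\qquad \Lambda=\ln\Theta .
$$
From now on, $\widetilde O$ hides a fixed power of $\Lambda$, which does not involve $n$.

### 3.1. A parallel method

After rescaling, assume that $R=\mu=1$, $L=\kappa$, $F(0)=0$ and $\varepsilon\le1\le M$. Add $\frac\varepsilon2\|z\|^2$ to $F$ and keep the notation. This at most doubles $L$ and $M$, and it suffices to solve the new problem to accuracy $\varepsilon/2$. We now have
$$
\|z_*\|\le 1,\qquad F(0)-F_*\le2M,\qquad F(z)\ge F_*+\tfrac\varepsilon2\|z-z_*\|^2\quad\text{for feasible }z. \tag{4}
$$

A quantity is *moderate* if it is at most $\Theta^C$ for an absolute constant $C$. The letter $\eta$ denotes an error that can be made smaller than any prescribed fixed power of $1/\Theta$; it may change from line to line. To *compute* something means to find it with error $\eta$ and failure probability $\eta$, using a moderate number of queries per round.

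Set
$$
K=\lceil d^{1/3}\rceil,\qquad \lambda=c_0K^{-1/2}\Lambda^{-3/2},\qquad D=C_1d\sqrt\Lambda .
$$
The absolute constants $C_1,C_2\ge2$ come from Statements 1 and 2. The absolute constant $c_0>0$ is chosen sufficiently small after them. Accuracy levels $\Delta$ range over $[\varepsilon/16,\,2M]$.

For a subspace $W\subseteq\mathbb R^n$, let $P$ be the orthogonal projector onto $W^\perp$. With $\xi\sim\mathcal N(0,I_d)$ and $A\succ0$, define
$$
G_W(x,y)=F(x,y)+\frac\lambda2\|Py\|^2,\qquad g_W(x)=\min_{y\in Q_y}G_W(x,y),
$$
$$
J_W(c,A)=\mathbb E\,g_W(c+A\xi)-\frac\Delta d\ln\det A .
$$
Given $(c,A)$, put $X=c+A\xi$, let $Y$ minimize $G_W(X,\cdot)$ on $Q_y$, and write $\mathcal E=\mathbb E\,G_W(X,Y)$.

**Definition 1.** A *stage of level $\Delta$* is a tuple $(W,c,A,w)$ such that $J_W(c,A)\le\min J_W+\eta$, $w\in W^\perp$, and $\|w-P\,\mathbb EY\|\le\eta$. The stage is *good* if
$$
\operatorname{dist}(y_*,W)^2\le900D\Delta\qquad\text{and}\qquad\lambda\langle w,y_*\rangle\le\Delta. \tag{5}
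$$

**Statement 1.** *A good stage satisfies $F(c,\mathbb EY)\le\mathcal E\le F_*+3\Delta$ and $\|A^{-1}(x_*-c)\|\le D$.*

**Statement 2.** *Let $(W_i,c_i,A_i,w_i)$, $1\le i\le k\le K$, be stages of level $\Delta$ with $W_{i+1}\supseteq W_i+\mathbb Rw_i$. Suppose that some feasible $(x^0,y^0)$ has $F(x^0,y^0)\le F_*+6\Delta$ and $\operatorname{dist}(y^0,W_1)\le\eta$. Then*
$$
\lambda\sum_{i=1}^k\|w_i\|^2\le C_2\Lambda\Delta .
$$

We next describe how a stage supplies new directions. Fix a stage of level $\Delta$ and an integer $1\le k\le K$, and put
$$
t=\frac{\sqrt k}{D}\le\frac12,\qquad\theta=\Big(\frac{\Delta}{D\sqrt k}\Big)^{1/2},\qquad\text{so that}\quad k\theta^2=\theta^2t^2D^2=t\Delta. \tag{6}
$$
For $\gamma\in W^\perp$ and $u\in\mathbb R^d$, let
$$
\phi_\gamma(u)=\mathbb E\min_{y\in Q_y}\big\{G_W\big(c+(1-t)A(u+\xi),\,y\big)-\langle\gamma,y\rangle\big\}+4\theta^2\|u\|^2 .
$$
Denote the inner minimizer by $y_\gamma(u+\xi)$.

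**Definition 2.** Take $\tilde u$ with $\phi_\gamma(\tilde u)\le\min\phi_\gamma+\eta$. Estimate the second-moment matrix of $Py_\gamma(\tilde u+\xi)$ within $\eta$ in operator norm. The *probe subspace* $\mathcal V_k(\gamma)$ of the stage is spanned by the $\lceil800D\sqrt k/\lambda^2\rceil$ leading eigenvectors of the estimate, or by all of them if there are fewer.

**Statement 3.** *Let the stage be good. Let $v_1,\dots,v_k$ be orthonormal vectors orthogonal to $W$ and $w$, and put $\gamma_i=\theta(v_1+\dots+v_i)$, $\gamma_0=0$. If $v_i\perp\mathcal V_k(\gamma_{i-1})$ for every $i$, then*
$$
\sum_{i=1}^k\langle v_i,y_*\rangle\le21\,k^{1/4}\sqrt{D\Delta}.
$$

This is the main estimate. For $k=1$ it recovers the first condition in (5) at the next level. For larger $k$ it replaces the factor $k^{1/2}$ given by the Cauchy–Schwarz inequality with $k^{1/4}$. That gain takes the method below $\sqrt{d\kappa}$.

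**Statement 4.** *Given $W$, a stage can be computed in $\widetilde O\big(\sqrt{\kappa/\lambda}+d^2(1+\dim W)\big)$ rounds. The same bound holds for any of its probe subspaces with $\|\gamma\|^2\le\Delta$.*

The method cannot test (5). It therefore keeps a list of stages, at least one of which is good.

**Approach 1.** Start with $\Delta=2M$ and a list consisting of one stage $(\{0\},c,A,w)$ of this level. Put $V=\mathbb Rw$. While $\Delta>\varepsilon/8$, perform the following phase.

1. Add to $V$ the subspace $\mathcal V_1(0)$ of every stage in the list.
2. Set $\gamma=0$ and take $\theta$ from (6) with $k=K$. For $i=1,\dots,K$:
   - add to $V$ the subspaces $\mathcal V_K(\gamma)$ of all stages in the list, computing them simultaneously;
   - compute a stage $(W_i,c_i,A_i,w_i)$ of level $\Delta/2$ with $W_i=V$;
   - if $w_i\ne0$, add $w_i$ to $V$ and add $\theta w_i/\|w_i\|$ to $\gamma$.
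3. Replace the list by the $K$ new stages and halve $\Delta$.

At the end, minimize $F(c,\cdot)$ by the fast gradient method for every stage in the list, and return the best point found.

**Theorem 3.** *With probability at least $1-1/\Theta$, Approach 1 finds an $\varepsilon$-solution of (1) in*
$$
\widetilde O\big(d^{5/12}\sqrt\kappa+d^{9/2}\big)
$$
*rounds of $\Theta^{O(1)}$ queries each.*

**Remark 1.** The theorem concerns oracle complexity for $\kappa$ large compared with $d$. The term $d^{9/2}$ and the number of queries per round have not been optimized, and the auxiliary solver computes barycenters. No claim of practical efficiency is made.

### 3.2. A lower bound

We return to the original scale of the parameters.

**Theorem 4.** *There is an absolute constant $c>0$ with the following property. Put $H=\ln(16qd^2\kappa)$, and suppose that*
$$
\kappa\ge8,\qquad d\ge3136H,\qquad n\ge d\kappa^{3/2},\qquad M\ge LR^2,\qquad\varepsilon\le\mu R^2d^{-2/3}.
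$$
*Every randomized method that makes $q$ queries per round and finds an $\varepsilon$-solution of each problem of the class with probability at least $1/2$ needs at least*
$$
c\Big(\frac dH\Big)^{1/3}\frac{\sqrt\kappa}{\ln(d\kappa)}-1
$$
*rounds. This holds even if $Q_y=\mathbb R^n$ and $F$ is $L$-smooth in all variables jointly.*

**Remark 2.** The queries may have arbitrary norm. To reach $\widetilde O(\sqrt\kappa)$ rounds, as for quadratic functions, one needs $\ln q=\widetilde\Omega(d)$.

## 4. Conclusion

For large $\kappa$ and polynomially many queries per round, the $d$-dimensional block multiplies the sequential cost $\sqrt\kappa$ of the smooth block by a factor between $d^{1/3}$ and $d^{5/12}$, up to logarithms. Parallel queries cannot remove this factor. They do bring it below $\sqrt d$, which is a lower bound on the number of rounds for a general convex function of $d$ variables.

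The two exponents do not match, and the exact one remains open. Each phase of Approach 1 has $\lceil d^{1/3}\rceil$ steps, in agreement with the lower bound. The extra factor $d^{1/12}$ comes from the small parameter $\lambda$ required in Statement 3.

## Appendix

We repeatedly use the following fact. If a convex function is bounded in absolute value by a moderate multiple of $1+\|z\|^2$, then its subgradients are bounded by a moderate multiple of $1+\|z\|$. Call such a function *tame*. The functions $F$ and $g_W$ are tame, uniformly in $W$ and $\lambda\le1$.

Write $T=\Delta/d$. By (4),
$$
J_W(c,A)\ge F_*+\tfrac\varepsilon2\big(\|c-x_*\|^2+\|A\|_F^2\big)-T\ln\det A\ge F_*-O(\Lambda\Delta). \tag{7}
$$
Since $J_W(0,I)$ is moderate, $J_W$ has a minimizer, and all its near-minimizers have moderate $\|c\|$ and $\|A\|$. At the minimizer, $TA^{-1}$ is a subgradient in $A$ of the expectation term, so $\|A^{-1}\|$ is moderate there too.

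### Proof of Statement 1

For $t\in[0,1]$ put $Z_t=(1-t)(X,Y)+tz_*$. Use convexity of $F$, expand the quadratic term of $G_W$, and apply (5):
$$
\begin{aligned}
\mathbb E\,G_W(Z_t)&\le(1-t)\mathcal E+tF_*+\lambda t(1-t)\langle P\,\mathbb EY,y_*\rangle+\tfrac\lambda2t^2\|Py_*\|^2\\
&\le(1-t)\mathcal E+tF_*+t\Delta(1+450\lambda tD)+\eta .
\end{aligned}\tag{8}
$$
In the rest of this proof $t=1/(2d)$. Then $450\lambda tD\le1/4$ for small $c_0$.

The $x$-part of $Z_t$ is Gaussian with matrix $(1-t)A$. Near-optimality of $(c,A)$ gives
$$
\mathbb E\,G_W(Z_t)\ge\mathcal E+\Delta\ln(1-t)-\eta\ge\mathcal E-1.4t\Delta-\eta .
$$
Comparison with (8) yields $\mathcal E-F_*\le3\Delta$. Jensen's inequality gives $F(c,\mathbb EY)\le\mathcal E$.

Let $h=x_*-c$ and consider the convex function
$$
\psi(s)=\mathbb E\,g_W\big(c+sth+(1-t)A\xi\big).
$$
Convexity and $g_W(c)\le\mathcal E$ give $\psi(0)\le\mathcal E$, while (8) gives $\psi(1)\le\mathcal E+T$. Thus $\psi\le\mathcal E+T$ on $[0,1]$.

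Take $s\sim\mathcal N(1/2,\sigma^2)$ independent of $\xi$, where $\sigma^2$ is a small absolute multiple of $1/\Lambda$. Since $\psi$ is tame, the Gaussian tail bound gives $\mathbb E\psi(s)\le\mathcal E+2T$. The vector $c+sth+(1-t)A\xi$ is again Gaussian. The square root $A'$ of its covariance satisfies
$$
\ln\det A'\ge\ln\det A+d\ln(1-t)+\tfrac12\ln\big(1+\sigma^2t^2\|A^{-1}h\|^2\big).
$$
Here $d\ln(1-t)\ge-0.7$, so near-optimality of $(c,A)$ forces the last term to be at most $3$. Hence $\|A^{-1}h\|\le2e^3d/\sigma$, which defines $C_1$. ∎

### Proof of Statement 2

The point $(x^0,y^0)$ is moderate by (4). Evaluate $J_{W_1}$ at $(x^0,\Theta^{-C}I)$, using $y^0$ in the inner minimum. For a suitable absolute $C$, this gives $\min J_{W_1}\le F_*+O(\Lambda\Delta)$.

Put $W_{k+1}=W_k+\mathbb Rw_k$. Let $Y_i$ be the random inner solution of stage $i$, and let $P_i$ project onto $W_i^\perp$. If $w_i\ne0$, then
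$$
\mathbb E\|P_iY_i\|^2-\mathbb E\|P_{i+1}Y_i\|^2\ge\mathbb E\big\langle w_i/\|w_i\|,\,Y_i\big\rangle^2\ge\|w_i\|^2-\eta .
$$
Therefore $\min J_{W_{i+1}}\le\min J_{W_i}-\frac\lambda2\|w_i\|^2+\eta$, which also holds when $w_i=0$. Sum these inequalities and apply (7) to $W_{k+1}$. ∎

### Proof of Statement 3

Write $\phi_i=\phi_{\gamma_i}$, with minimizer $u_i$ and minimum $\phi_i^*$. As in the proof of Statement 1,
$$
\mathcal E-1.4t\Delta-\eta\le\phi_0^*\le\phi_0(0)\le\mathcal E. \tag{9}
$$
We show by induction that
$$
|\phi^*_{i+1}-\phi^*_i|\le\theta^2,\qquad 0\le i<k. \tag{10}
$$

Assume (10) for all smaller indices. Let $\tilde u$ be the point and $\Sigma$ the exact second-moment matrix in the definition of $\mathcal V_k(\gamma_i)$. By (6), (9) and Statement 1, $\phi_i(\tilde u)\le F_*+4\Delta$. Since $\gamma_i\perp W$ and $\|\gamma_i\|^2\le\Delta$, every feasible $(x,y)$ satisfies
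$$
G_W(x,y)-\langle\gamma_i,y\rangle\ge F_*+\tfrac\lambda4\|Py\|^2-\Delta/\lambda .
$$
It follows that $\operatorname{tr}\Sigma\le20\Delta/\lambda^2$. The unit vector $v=v_{i+1}$ is orthogonal to the probe subspace, so
$$
v^\top\Sigma v\le\frac{20\Delta/\lambda^2}{800D\sqrt k/\lambda^2}+\eta\le\frac{\theta^2}{30}.
$$

Let $\|u-u_i\|\le1$. Strong convexity gives $\|\tilde u-u_i\|\le\eta$, so $\|u-\tilde u\|^2\le2$. The likelihood ratio of $\mathcal N(u,I)$ with respect to $\mathcal N(\tilde u,I)$ has second moment $e^{\|u-\tilde u\|^2}$. By the Cauchy–Schwarz inequality and $v\perp W$,
$$
|\mathbb E\langle v,y_{\gamma_i}(u+\xi)\rangle|\le e\theta/\sqrt{30}\le\theta/2 .
$$
The inner objective is $1$-strongly convex in $y$. Hence subtracting $\theta\langle v,y\rangle$ changes its minimum by a number between $-\theta\langle v,y_{\gamma_i}\rangle-\theta^2/2$ and $-\theta\langle v,y_{\gamma_i}\rangle$. Consequently
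$$
|\phi_{i+1}(u)-\phi_i(u)|\le\theta^2\qquad\text{whenever }\|u-u_i\|\le1 .
$$
On the boundary of this ball $\phi_i\ge\phi_i^*+4\theta^2$, so there $\phi_{i+1}\ge\phi_i^*+3\theta^2>\phi_{i+1}(u_i)$. By convexity, $u_{i+1}$ lies in the ball. This proves (10).

Now evaluate $\phi_k$ at $u=\frac t{1-t}A^{-1}(x_*-c)$. Statement 1 gives $\|u\|\le2tD$, and
$$
c+(1-t)A(u+\xi)=(1-t)X+tx_* .
$$
Use $y=(1-t)Y+ty_*$ in the inner minimum. We have $|\langle\gamma_k,\mathbb EY\rangle|\le\eta$, because $\gamma_k$ is orthogonal to $W$ and $w$. Also $450\lambda tD=450\lambda\sqrt k\le1$. Thus (8) and (6) give
$$
\phi_k^*\le\mathcal E+2t\Delta-t\langle\gamma_k,y_*\rangle+16t\Delta+\eta .
$$
On the other hand, (9) and (10) give $\phi_k^*\ge\mathcal E-2.4t\Delta-\eta$. Hence $\langle\gamma_k,y_*\rangle\le21\Delta$. Dividing by $\theta$ proves the claim. ∎

### Proof of Statement 4

**Step 1: an auxiliary solver.** Let $U\subset\mathbb R^m$ be a convex body contained in a ball of moderate radius. Let $h(u,Y)$ be convex for $u\in U$ and $Y$ in a Euclidean space, with moderate values and subgradients at moderate points. Suppose that $h$ is $\hat L$-smooth in $Y$ and that $h-\frac{\hat\mu}2\|Y\|^2$ is *jointly* convex, where $\hat L$ and $1/\hat\mu$ are moderate. Put $\tau=\sqrt{\hat\mu/\hat L}$.

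We claim that $h$ can be minimized within $\eta$ using $\widetilde O(m+1/\tau)$ values and subgradients. Let $(u_*,Y_*)$ be a minimizer, with value $h_*$. It suffices to halve a known bound $\delta$ on $h(z^0)-h_*$, where $z^0=(u^0,Y^0)$ and both $\delta$ and $1/\delta$ are moderate. Note that $\|Y^0-Y_*\|^2\le2\delta/\hat\mu$.

Start with $z=z^0$ and the measure
$$
\mathrm{Unif}(U)\otimes\mathcal N(Y^0,\sigma^2I),\qquad\sigma^2=\frac{\delta}{16\hat L\tau}.
$$
At each step, let $v$ be the barycenter of the remaining measure. Take a subgradient $g=(g_u,g_Y)$ at $p=(1-\tau)z+\tau v$. If
$$
h(p)-\frac{\|g_Y\|^2}{2\hat L}\le h(z)-\frac{\tau\delta}8,
$$
replace $z$ by $p-(0,g_Y)/\hat L$. This lowers $h(z)$ by at least $\tau\delta/8$, so it happens $O(1/\tau)$ times. Otherwise, restrict the measure to the half-space $\langle g,\cdot-v\rangle\le0$.

Suppose that a cut is made while $h(z)>h_*+\delta/2$. Let $l$ be the linearization of $h$ at $p$. From $h(p)\le(1-\tau)h(z)+\tau l(v)$ we get
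$$
l(v)>h(z)-\frac\delta8+\frac{\|g_Y\|^2}{2\hat L\tau}.
$$
For some $\varrho=\Theta^{-O(1)}$, convexity gives $h(u,Y_*)\le h_*+\delta/8$ on $U'=u_*+\varrho(U-u_*)$. Hence, for $u\in U'$,
$$
\langle g,v-(u,Y_*)\rangle>\frac\delta4+\frac{\|g_Y\|^2}{2\hat L\tau}\ge\frac\delta8+2\sigma\|g_Y\| . \tag{11}
$$
So the cut keeps every $(u,Y)$ with $u\in U'$ and $|\langle g_Y,Y-Y_*\rangle|\le2\sigma\|g_Y\|$. After $j$ such cuts, Theorem 2 and (2) give
$$
(1-1/e)^j\ge\varrho^m e^{-16/\tau}\,0.95^{\,j}.
$$
Therefore $j=O(m\Lambda+1/\tau)$, which proves the claim.

After $j$ cuts the remaining measure is at least $e^{-j}$, so $\|v_Y-Y^0\|\le\sigma\sqrt{2j}$. Thus all points at which $l$ is used are moderate. Errors $\eta$ in values and subgradients are therefore absorbed by the margin $\delta/8$ in (11) and by the decrease $\tau\delta/8$.

**Step 2: minimizing a proximal envelope over $m$ more variables.** Let $\Phi(u,Y)$ be convex, possibly with infinite values, and put
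$$
\Phi_\nu(u,Y)=\inf_{Y'}\big\{\Phi(u,Y')+\tfrac\nu2\|Y'-Y\|^2\big\}.
$$
Assume, whenever $\nu$ and $1/\nu$ are moderate, that $\Phi_\nu$ is tame. Assume also that $\Phi_\nu$ and $\nabla_Y\Phi_\nu$ can be computed at moderate points in $\widetilde O(a+\sqrt{L/\nu})$ rounds, where $a\ge1$. Let $\chi$ be a known convex function on $U$ with moderate values and subgradients.

We claim that, for moderate $Y^0$, the function $\chi+\Phi_\nu(\cdot,Y^0)$ can be minimized over $U$ within $\eta$ in
$$
\widetilde O\big(ma+\sqrt{L/\nu}\big) \tag{12}
$$
rounds.

Set $\nu'=2m^2\nu$ and $1/\nu''=1/\nu-1/\nu'$. The function in question is the minimum over $Y$ of
$$
h(u,Y)=\chi(u)+\Phi_{\nu'}(u,Y)+\tfrac{\nu''}2\|Y-Y^0\|^2 .
$$
Step 1 applies with $1/\tau=O(m)$. It makes $\widetilde O(m)$ calls, each costing $\widetilde O(a+m^{-1}\sqrt{L/\nu})$ rounds.

To obtain derivatives in $u$, run Step 1 with $\Phi_{\nu'}$ replaced by $\mathbb E\,\Phi_{\nu'}(u+\varsigma\zeta,Y)$, where $\zeta\sim\mathcal N(0,I_m)$ and $\varsigma=\Theta^{-C}$. This preserves convexity and smoothness in $Y$. For large $C$, it changes values at moderate points by $\eta$. The $u$-gradient is now $\varsigma^{-1}\mathbb E[\zeta\,\Phi_{\nu'}(u+\varsigma\zeta,Y)]$. All expectations can be estimated from moderately many simultaneous samples by Chebyshev's inequality. This proves (12).

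**Step 3: two applications.** Let $\bar F(x,y)$ equal $F(x,y)-\langle\gamma,y\rangle$ for $y\in Q_y$ and $+\infty$ otherwise. For a stage, take $\gamma=0$. Define the tame function
$$
\Psi_\nu(x,Y)=\min_y\big\{\bar F(x,y)+\tfrac\nu2\operatorname{dist}(y-Y,W)^2\big\}.
$$

First fix $x$ and apply Step 2 to $\Phi(u,Y)=\bar F(x,u+Y)$ with $u\in W$. Theorem 1 gives $a=1$. By strong convexity in $y$, the optimal $u$ lies in a known ball $U$ of moderate radius. Thus $\Psi_\nu=\min_u\Phi_\nu$ can be computed in $\widetilde O(1+\dim W+\sqrt{L/\nu})$ rounds. If $W=\{0\}$, Theorem 1 alone suffices.

The same computation gives the minimizing $y$. It also gives $\nabla_Y\Psi_\nu$. Indeed, at an $\eta$-optimal $u$, the $\nu$-smooth function $\Phi_\nu(u,\cdot)$ majorizes the convex function $\Psi_\nu(x,\cdot)$ and exceeds it at $Y$ by at most $\eta$. Their gradients at $Y$ therefore differ by at most $\sqrt{2\nu\eta}$.

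Next replace the expectation in $J_W$ by an average over samples $\xi_1,\dots,\xi_s$. Work on the set
$$
U=\{(c,A):\ \|c\|\le\Theta^C,\ \Theta^{-C}I\preceq A\preceq\Theta^CI\},
$$
which contains the minimizer for a suitable $C$. On $U$, the integrand and its Lipschitz constant are at most a moderate multiple of $1+\|\xi\|^2$. Bernstein's inequality on a net of cardinality $e^{O(d^2\Lambda)}$ shows that a moderate $s$ gives uniform error $\eta$.

Apply Step 2 with $u=(c,A)$, $\chi=-T\ln\det A$, $Y=(Y_1,\dots,Y_s)$, $\|Y\|^2=s^{-1}\sum_j\|Y_j\|^2$, and
$$
\Phi(u,Y)=\frac1s\sum_j\inf_{b\in W}\bar F(c+A\xi_j,\,Y_j+b).
$$
Its envelope is $s^{-1}\sum_j\Psi_\nu(c+A\xi_j,Y_j)$, whose terms can be computed simultaneously. Hence $a=1+\dim W$ and $m=O(d^2)$. Formula (12) with $\nu=\lambda$ and $Y^0=0$ gives the required bound.

The function $\phi_\gamma$ is minimized in the same way, with $m=d$ and $\chi=4\theta^2\|u\|^2$. One more batch of inner solves estimates $w$ or the second-moment matrix. Chebyshev's inequality in the Euclidean or Frobenius norm makes the sample size independent of $n$. ∎

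### Proof of Theorem 3

Assume that all computations succeed. By a union bound, this has probability at least $1-1/\Theta$. We show that the list always contains a good stage.

For the initial stage, $\operatorname{dist}(y_*,\{0\})\le1$ and $\Delta\ge1$. Statement 2 with $(x^0,y^0)=0$ gives
$$
\lambda\langle w,y_*\rangle\le\lambda\|w\|\le\sqrt{C_2\lambda\Lambda\Delta}\le\Delta .
$$
So this stage is good.

Suppose that the list at level $\Delta$ contains a good stage, and put $\Delta'=\Delta/2$. After step 1 of the phase, $V$ contains the $W$, $w$ and $\mathcal V_1(0)$ of that stage. Statement 3 with $k=1$ applies to every unit vector orthogonal to $V$. Hence
$$
\operatorname{dist}(y_*,V)^2\le441D\Delta\le900D\Delta' ,
$$
and every new stage satisfies the first condition in (5).

Suppose that every new stage violates the second condition, so that $\lambda\langle w_i,y_*\rangle>\Delta'$ for all $i$. By Statement 1, the point $(c,\mathbb EY)$ of the old good stage meets the hypothesis of Statement 2 at level $\Delta'$. Put $v_i=w_i/\|w_i\|$. The power mean inequality gives
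$$
\sum_{i=1}^K\langle v_i,y_*\rangle>\frac{\Delta'}\lambda\sum_{i=1}^K\frac1{\|w_i\|}\ge\frac{\Delta'K^{3/2}}{\lambda\big(\sum_i\|w_i\|^2\big)^{1/2}}\ge K^{3/2}\sqrt{\frac{\Delta'}{C_2\lambda\Lambda}} .
$$
By construction, the $v_i$ satisfy the hypotheses of Statement 3 with $k=K$. The same sum is therefore at most $21K^{1/4}\sqrt{2D\Delta'}$. Hence $K^{5/2}<882C_2\lambda\Lambda D$, that is,
$$
K^3<882\,C_1C_2c_0\,d .
$$
This is impossible for small $c_0$, so some new stage is good.

At the last level, Statement 1 gives a stage with $\min_{y\in Q_y}F(c,y)\le F_*+3\varepsilon/8$. The returned point is therefore an $\varepsilon/2$-solution of the regularized problem.

It remains to count rounds. There are $O(\Lambda)$ phases. Each adds $O(K^2)$ probe subspaces of dimension $\widetilde O(dK^{3/2})$, so $\dim V=\widetilde O(d^{13/6})$ throughout. A phase consists of $O(K)$ successive batches of computations covered by Statement 4. The total number of rounds is
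$$
\widetilde O\Big(K\big(\sqrt{\kappa/\lambda}+d^{2+13/6}\big)\Big)=\widetilde O\big(d^{5/12}\sqrt\kappa+d^{9/2}\big).\qquad∎
$$

### Proof of Theorem 4

**Construction.** In this proof, set
$$
K=\Big\lfloor\Big(\frac d{3136H}\Big)^{1/3}\Big\rfloor,\quad \ell=\big\lfloor\sqrt{\kappa/8}\big\rfloor,\quad N=K\ell,\quad \alpha_x=\frac1{28K^{3/2}},\quad\alpha_y=\frac1{28N^{3/2}} .
$$
By rescaling, we may take $L=1$ and $R^2=2N$.

Draw independent uniformly random orthonormal systems $u_1,\dots,u_K\in\mathbb R^d$ and $p_1,\dots,p_N\in\mathbb R^n$. If $\ell$ divides $i$, put
$$
b_i=(\ell^{-1/2}u_{i/\ell},\,p_i),\qquad\alpha_i=\alpha_y+\ell^{-1/2}\alpha_x .
$$
Otherwise put $b_i=(0,p_i)$ and $\alpha_i=\alpha_y$. The vectors $b_i$ are orthogonal and have norm at least $1$.

For $s\in\mathbb R^N$, write $Bs=\sum_is_ib_i$ and $\omega(s)=7\sum_i\alpha_i|s_i|$, and set $s_0=1$. Define
$$
F(z)=\frac12\min_{s\in\mathbb R^N,\ r\in\mathbb R^{d+n}}\Big\{\sum_{i=1}^N(s_i-s_{i-1})^2+\|z-Bs-r\|^2+\|r\|^2+\big(\|r\|+\omega(s)\big)^2\Big\}. \tag{13}
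$$
Let $F_t$ be the same minimum under the constraints $s_i=0$ for $i>t$. It depends only on $b_1,\dots,b_t$.

**Membership in the class.** The functions $F$ and $F_t$ are Moreau envelopes of convex functions, so they are convex and $1$-smooth.

For fixed $x$, the first three terms in the braces have quadratic part
$$
\mathcal Q(y,s,r)\ge\sum_{i=2}^N(s_i-s_{i-1})^2+\frac1{2\ell}\sum_{k=1}^Ks_{k\ell}^2+\frac12\Big\|y-\sum_is_ip_i\Big\|^2 .
$$
Compare each $s_i$ with the last entry of its block of length $\ell$. The Cauchy–Schwarz inequality gives
$$
\|s\|^2\le2\ell\sum_ks_{k\ell}^2+2\ell^2\sum_{i\ge2}(s_i-s_{i-1})^2 .
$$
Together with $\|y\|^2\le2\|s\|^2+2\|y-\sum_is_ip_i\|^2$, this yields $\|y\|^2\le8\ell^2\mathcal Q\le\kappa\mathcal Q$. The form $\mathcal Q-\|y\|^2/\kappa$ is nonnegative and hence convex. Partial minimization shows that $F(x,\cdot)$ is $1/\kappa$-strongly convex.

Taking $s=0$, $r=0$ gives $0\le F(z)\le(1+\|z\|^2)/2$. A minimizer of $F$ has the form $Bs$, where $s$ minimizes $\sum_i(s_i-s_{i-1})^2+\omega(s)^2$. Truncation shows that $s\in[0,1]^N$, so $\|z_*\|^2\le2N$. Thus $F$ belongs to the class.

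Since $\omega(1,\dots,1)=1/(2\sqrt N)$, we have $F_*\le1/(8N)$. For $t<N$, the first sum in (13) gives $F_t\ge1/(2N)$. Since $8N^2\le\kappa d^{2/3}$, the hypothesis on $\varepsilon$ gives $\varepsilon\le1/(4N)$. Therefore
$$
F_t(z)>F_*+\varepsilon\qquad\text{for all }z\text{ and all }t<N. \tag{14}
$$

**A typical query reveals few new vectors.** Let $\Pi_j$ project onto the orthogonal complement of all $(u_k,0)$ with $k\ell\le j$ and all $(0,p_i)$ with $i\le j$. Call $z=(x,y)$ *$j$-typical* if
$$
|\langle u_k,x\rangle|\le\alpha_x\|\Pi_jz\|\quad(k\ell>j),\qquad|\langle p_i,y\rangle|\le\alpha_y\|\Pi_jz\|\quad(i>j).
$$
Put $J=\lceil\log_2(12/\alpha_y)\rceil$. We claim that if $z$ is $j$-typical and $t=j+J<N$, then
$$
F(z)=F_t(z),\qquad\nabla F(z)=\nabla F_t(z). \tag{15}
$$

Let $(s,r)$ attain $F_t(z)$. Put $v=z-Bs$ and $a=\|r\|+\omega(s)$. Minimization over $r$ shows that $r$ is a nonnegative multiple of $v$, with norm $(\|v\|-\omega(s))_+/3$. Hence
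$$
v-r=\beta v\ \text{ for some }\beta\in[2/3,1],\qquad a\ge\|v\|/3 .
$$
Typicality gives
$$
\|v\|^2\ge\|\Pi_Nz\|^2\ge(1-K\alpha_x^2-N\alpha_y^2)\|\Pi_jz\|^2\ge\tfrac14\|\Pi_jz\|^2 .
$$
Consequently
$$
|\langle b_i,z\rangle|\le2\alpha_i\|v\|\le6\alpha_ia\qquad(i>j). \tag{16}
$$

For $j<i\le t$, optimality in $s_i$ reads
$$
0\in(2+\beta\|b_i\|^2)s_i-s_{i-1}-s_{i+1}-\beta\langle b_i,z\rangle+7\alpha_ia\,\partial|s_i| .
$$
If $s_i\neq0$, multiply by its sign and use (16). This gives $\frac83|s_i|\le|s_{i-1}|+|s_{i+1}|$, which is trivial if $s_i=0$. Backward induction from $s_{t+1}=0$ yields $|s_i|\le|s_{i-1}|/2$ for $j<i\le t$.

The identity $\|b_{j+1}\|^2s_{j+1}=\langle b_{j+1},z-v\rangle$ and (16) give $|s_{j+1}|\le2\|v\|\le6a$. Thus
$$
|s_t|\le6a\,2^{1-J}\le\alpha_ya .
$$

The pair $(s,r)$ is also optimal in (13) provided that, for every $i>t$,
$$
\big|\beta\langle b_i,z\rangle+s_t\mathbf 1_{\{i=t+1\}}\big|\le7\alpha_ia .
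$$
These coordinatewise conditions suffice because the subdifferential of $\frac12(\|r\|+\omega(s))^2$ is the product set $a\,(\partial\|r\|\times\partial\omega(s))$. They hold by (16) and the bound on $s_t$. So $F(z)=F_t(z)$. Both functions are differentiable and $F\le F_t$ everywhere, so their gradients agree at $z$. This proves (15).

**Counting rounds.** Suppose that a method uses $\mathcal T$ rounds with $(\mathcal T+1)J<N$. Treat its output as a query in round $\mathcal T+1$. Simulate the method, answering round $h$ with $F_{hJ}$.

The queries of round $h$ then depend only on the method's randomness and on $b_1,\dots,b_{(h-1)J}$. Given these, each later $u_k$ or $p_i$ is uniform on the unit sphere of the corresponding orthogonal complement. That complement has dimension at least $d/2$ or $n/2$, respectively.

The choice of $K$ gives $d\alpha_x^2/4\ge H$. The bound $n\ge d\ell^3$ gives $n\alpha_y^2/4\ge H$. There are at most $Nq$ queries, each subject to at most $2N$ typicality inequalities. By (3), every query of every round $h$ is $(h-1)J$-typical, except with probability at most
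$$
4N^2qe^{-H}\le\tfrac14 .
$$

On this event, (15) shows that the simulation coincides with the run on $F$, and (14) shows that the output is not an $\varepsilon$-solution. Hence the method succeeds with probability at most $1/4$ on some function of the class. A successful method therefore has $\mathcal T\ge N/J-1$. Since $N=\Omega\big((d/H)^{1/3}\sqrt\kappa\big)$ and $J=O(\ln(d\kappa))$, this is the stated bound. ∎
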